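\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\opt}{\theta^{\text{opt-pred}}}

\title{A Short Route to Statistical Calibration: Elementary Proofs of the Non-Asymptotic Bounds and of Prediction-Oriented Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the main results of Dai and Chien on the calibration of computer models. Two observations do the work: (i) the error of kernel ridge regression is controlled, on every sample, by one weighted sum of squared scalar averages; (ii) averaging a bounded estimator with its own translate lowers the risk by a definite amount. The first yields the high-probability upper bound for all sample sizes and confidence levels, with the original tuning parameter. Hoeffding's lemma is the only concentration result quoted. The second shows that the exact minimax risk is strictly increasing in the norm of the model discrepancy, which identifies the optimal calibration parameter without any rate calculation. We also give a short proof of the lower bound.
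\end{abstract}

\section{Introduction}

A computer model $\eta(x,\theta)$ of a physical system $\zeta(x)$ contains a parameter $\theta\in\Theta$ that has to be tuned against physical data. We take these data to be
\begin{equation}\label{eq:model}
Y_i=\zeta(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $X_i\sim\Pi$ on $\Omega=[0,1]^d$, $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$, and all $2n$ variables are independent. Usually no value of $\theta$ reproduces $\zeta$, so a predictor must also estimate what the model misses \cite{KO}.

Dai and Chien \cite{DC} asked which $\theta$ makes this estimation easiest for a given $n$. Their main results are three theorems for a reproducing kernel Hilbert space (RKHS): a minimax lower bound, a deviation bound for the regularized estimator, and the conclusion that the best $\theta$ minimizes the RKHS norm of $\zeta-\eta(\cdot,\theta)$. Most of their technical work goes into the second. We prove all three, independently of one another, and keep their numbering as Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:cal}.

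\subsection{Comparison with existing work}

The upper bound in \cite{DC} is approached through two auxiliary estimators, a scale of intermediate norms, covering numbers, chaining, and the Hanson--Wright and McDiarmid inequalities. More economical analyses of the same estimator exist. Caponnetto and De Vito \cite{CDV} use concentration of operators, for samples that are large relative to the confidence level. Mourtada and Rosasco \cite{MR} use exchangeability, the Sherman--Morrison identity and operator convexity; their short argument bounds the expected error and does not give exponential tails. Closest to our proof is the second order decomposition of operator inverses in \cite{LGZ,GLZ}, which removes the condition on the sample size. We compare with these works in three respects.

\begin{itemize}
\item Method. We test the first-order optimality condition against the error itself. No operator is inverted, no auxiliary estimator is introduced, and there is no bias--variance decomposition. The design part of our statistic $S$ is the Hilbert--Schmidt norm of the operator studied in \cite{LGZ}. The role of their decomposition is played here by $2ab\le a^2+b^2$.
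\item Analysis. Noise and design are handled together on one event, by Jensen's and Markov's inequalities for real variables. This replaces the Bernstein inequality in Hilbert space. It uses the bounded eigenfunctions assumed in \cite{DC}, which \cite{CDV,GLZ,LGZ,MR} do not require.
\item Results. At failure probability of order $e^{-\alpha^2}$, the operator bound in \cite{LGZ} grows like $\alpha^2$. The theorem of \cite{DC} calls for growth like $\alpha$, which the scalar argument gives directly.
\end{itemize}

Several ingredients are classical. Basic inequalities are standard for penalized least squares \cite{vdG}. The Cauchy--Schwarz inequality for double eigenfunction series is used in \cite[Chapter~9]{Gu} and in \cite{DC}. Lemma~\ref{lem:key} is the familiar convexity argument for Orlicz norms, and the lower bound follows Assouad's method \cite[Chapter~2]{Tsy}.

The minimizer of the RKHS norm of the discrepancy also arises as a limit of Kennedy--O'Hagan calibration \cite{TW,TWW}. In \cite{DC}, its optimality at fixed $n$ is inferred from the two risk bounds. Bounds that agree only up to constants do not determine a minimizer, so we work with the exact risk. Our argument borrows averaging over translates from the Hunt--Stein theorem and a change of measure from the Hammersley--Chapman--Robbins inequality; see \cite{LC} for both.

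Section~\ref{sec:cal} sets up the calibration problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:end} concludes. The proofs are in Appendix~\ref{app}.

\section{Prediction-oriented calibration}\label{sec:cal}

\subsection{The identifiability issue}

Let $\Pi$ have a density bounded away from zero and infinity, and write $\|\cdot\|$ for the norm of $L_2(\Pi)$. Throughout, $\zeta$ belongs to the RKHS $\HH$ of a Mercer kernel $K$ on $\Omega$.

\begin{assumption}\label{as:eta}
The functions $\eta(\cdot,\theta)$, $\theta\in\Theta$, all lie in $\HH$.
\end{assumption}

Every $\theta$ then explains the data equally well, with discrepancy $\delta(\cdot,\theta)=\zeta-\eta(\cdot,\theta)\in\HH$. Indeed, the residuals
\begin{equation}\label{eq:res}
Y_i-\eta(X_i,\theta)=\delta(X_i,\theta)+\varepsilon_i
\end{equation}
again follow a model of the form \eqref{eq:model}. A further criterion is needed to select $\theta$.

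\subsection{Definition of prediction-oriented calibration}

An estimator is a measurable map $T$ from the data to $L_2(\Pi)$. Let $\P_f$ and $\E_f$ refer to \eqref{eq:model} with regression function $f$. The predictor $\eta(\cdot,\theta)+T$ has mean squared error $\sigma^2+\E\|T-\delta(\cdot,\theta)\|^2$ at a new observation, and \cite{DC} selects the $\theta$ for which the infimum of this error over $T$ is least.

At a single known discrepancy, a constant estimator would have no error. The infimum must therefore be read, as it is in the proof in \cite{DC}, as the minimax risk at the given RKHS norm. Thus
\begin{equation}\label{eq:def}
M_n(r)=\inf_T\sup_{\|f\|_\HH\le r}\E_f\|T-f\|^2,
\qquad
\opt=\underset{\theta\in\Theta}{\arg\min}\ M_n\big(\|\delta(\cdot,\theta)\|_\HH\big).
\end{equation}
Using the sphere $\|f\|_\HH=r$ in place of the ball gives the same function $M_n$; see Section~\ref{pf:cal}.

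\section{Main results}\label{sec:main}

\subsection{Non-asymptotic minimax theory for nonparametric regressions}

Let $K(x,x')=\sum_{\nu\ge1}\lambda_\nu\phi_\nu(x)\phi_\nu(x')$ be the Mercer expansion, with $\lambda_\nu$ nonincreasing and $\phi_\nu$ orthonormal in $L_2(\Pi)$. Then $\HH$ consists of the series $g=\sum_\nu g_\nu\phi_\nu$ for which $\|g\|_\HH^2=\sum_\nu g_\nu^2/\lambda_\nu$ is finite.

\begin{assumption}\label{as:eig}
We have $\gamma:=d/(2m)\in(0,1)$, and there are positive constants $c_\lambda,C_\lambda,c_\phi$ such that $c_\lambda\nu^{-1/\gamma}\le\lambda_\nu\le C_\lambda\nu^{-1/\gamma}$ and $\sup_x|\phi_\nu(x)|\le c_\phi$ for all $\nu\ge1$.
\end{assumption}

Necessarily $c_\phi\ge1$, and the trace $\tau=\sum_{\nu\ge1}\lambda_\nu$ is finite. For $r,\alpha>0$ put
\begin{align*}
\rho(r,\alpha)&=\alpha^{\frac{4m}{2m+d}}n^{-\frac{2m}{2m+d}}(r+\sigma)^2(1+\sigma/r)^{-\frac{2d}{2m+d}}
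=r^2\left\{\frac{\alpha^2(1+\sigma/r)^2}{n}\right\}^{\frac1{1+\gamma}},\\
\Psi(r,\alpha)&=\Big[1+\alpha^{\frac{2m-d}{2m+d}}n^{-\frac{2m-d}{4m+2d}}(1+\sigma/r)^{-\frac{2d}{2m+d}}\Big]^2\rho(r,\alpha).
\end{align*}
The bounds of \cite{DC} are stated in terms of $\Psi$. Both functions are strictly increasing in $r$, and $\rho\le\Psi$. We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:eig} hold and set $C_1=(1+c_\lambda^{-1/2})^{-2}/112$. For every $n\ge1$,
\[
\inf_T\sup_{\zeta\in\HH\setminus\{0\}}\P_\zeta\big\{\|T-\zeta\|^2\ge C_1\Psi(\|\zeta\|_\HH,1)\big\}\ge\frac1{14}.
\]
The left side stays positive if the supremum is restricted to $\|\zeta\|_\HH=r$, for any given $r\ge\sigma/\sqrt n$.
\end{theorem}

Theorem~3.1 of \cite{DC} asserts only positivity, in place of $1/14$. The upper bound concerns the estimator
\begin{equation}\label{eq:krr}
\widehat\zeta_{n\lambda}=\underset{g\in\HH}{\arg\min}\Big\{\frac1n\sum_{i=1}^n[Y_i-g(X_i)]^2+\lambda\|g\|_\HH^2\Big\}.
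\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:eig} hold, fix any $A>0$, and set
\[
L=c_\phi^4(1+\tau/A^2)(1+\tau/c_\lambda),\qquad C_2=288(1+C_\lambda)(A+3c_\phi)^2L^3.
\]
Let $n\ge1$, $\alpha>0$, $r=\|\zeta\|_\HH>0$, and
\begin{equation}\label{eq:lambda}
\lambda=n^{-\frac{2m}{2m+d}}\left\{\frac{4m^{1/2}C_\lambda^{d/(4m)}}{(4m-d)^{1/2}}\Big[\alpha A+\frac{\sigma c_\phi(1+\sqrt2\alpha)}{r}\Big]\right\}^{\frac{4m}{2m+d}}.
\end{equation}
Then, with probability at least $1-8e^{-\alpha^2}$,
\[
\|\widehat\zeta_{n\lambda}-\zeta\|^2\le C_2\,\rho(r,\alpha)\le C_2\,\Psi(r,\alpha).
\]
\end{theorem}

Three remarks are in order. First, this contains Theorem~3.2 of \cite{DC}. It has the same tuning parameter, allows every value of $A$, and shows that the bracket in $\Psi$ can be dropped. For $\alpha\ge1$ the proof replaces $8$ by $\sqrt2$.

Second, $C_2$ involves none of $n,\sigma,\alpha,m,d,\|\zeta\|_\HH$. With $A=1$, say, it is a function of the kernel constants $c_\lambda,C_\lambda,c_\phi,\tau$ alone. The trace cannot be omitted from this list, as Section~\ref{pf:ex} shows.

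Third, $\Psi$ does not describe the minimax risk for arbitrarily weak signals. The estimator $T=0$ has error at most $\lambda_1r^2$, which is $o(\rho(r,1))$ as $r\to0$. Some restriction on $r$ is thus needed in the last sentence of Theorem~\ref{thm:lower}.

\subsection{Optimal calibration and prediction}

The next theorem holds at every signal strength, and its proof uses neither of the bounds above.

\begin{theorem}\label{thm:cal}
Let Assumptions~\ref{as:eta} and~\ref{as:eig} hold. For every $n\ge1$, the function $M_n$ is finite and strictly increasing on $[0,\infty)$. Hence, as sets of minimizers,
\[
\opt=\underset{\theta\in\Theta}{\arg\min}\ \|\zeta-\eta(\cdot,\theta)\|_\HH.
\]
\end{theorem}

The same set results if, as in \cite{DC}, the formula $\rho(r,1)$ or $\Psi(r,1)$ stands in for $M_n(r)$, since these are strictly increasing too.

For a fixed $\theta$, Theorems~\ref{thm:lower} and~\ref{thm:upper} apply to the residuals \eqref{eq:res} without change. We record the upper bound.

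\begin{corollary}\label{cor}
Let Assumptions~\ref{as:eta} and~\ref{as:eig} hold, and fix $\theta$ with $r_\theta=\|\delta(\cdot,\theta)\|_\HH>0$. Compute $\widehat\delta_{n\lambda}$ by \eqref{eq:krr} from the residuals, using $r=r_\theta$ in \eqref{eq:lambda}. With probability at least $1-8e^{-\alpha^2}$,
\[
\|\eta(\cdot,\theta)+\widehat\delta_{n\lambda}-\zeta\|^2\le C_2\,\rho(r_\theta,\alpha).
\]
\end{corollary}

\subsection{Improved prediction using the computer model}

The bound in Corollary~\ref{cor} is least at $\opt$. If $\min_\theta r_\theta<\|\zeta\|_\HH$, then by monotonicity its value there is strictly below the bound of Theorem~\ref{thm:upper}, which ignores the computer model. The same holds with $\Psi$ in place of $\rho$. This is Theorem~3.6 of \cite{DC}.

\section{Concluding remarks and discussions}\label{sec:end}

The deviation bound of \cite{DC} follows from one deterministic inequality and one scalar exponential moment. The optimality of RKHS-norm calibration has a separate explanation: the regression model is invariant under translation, whereas a bounded estimator cannot be equivariant. As in \cite{DC}, both $\opt$ and the tuning parameter \eqref{eq:lambda} depend on the unknown $\zeta$. We make no claim about versions chosen from the data.

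\appendix
\section{Proofs of technical results}\label{app}

Section~\ref{pf:main} proves the three theorems. Section~\ref{pf:key} proves the one lemma they use. Section~\ref{pf:ex} contains an example that the proofs do not need.

\subsection{Proofs for Section~\ref{sec:main}}\label{pf:main}

\subsubsection{Lower bound result: Theorem~\ref{thm:lower}}

Let $a>0$, draw $b$ uniformly from $\{-1,1\}^N$, and take $\zeta=a\sum_{\nu\le N}b_\nu\phi_\nu$. Guess $b_\nu$ by the sign of $\langle T,\phi_\nu\rangle_{L_2(\Pi)}$, breaking ties as $+1$, and let $W$ count the wrong guesses. Bessel's inequality gives $\|T-\zeta\|^2\ge a^2W$.

Given the design and the other signs, guessing $b_\nu$ is a test between two equally likely Gaussian vectors with covariance $\sigma^2I$. Their means are at distance $2a\sqrt U$, where $U=\sum_i\phi_\nu(X_i)^2$. The error probability is therefore at least $\Phi(-a\sqrt U/\sigma)$, with $\Phi$ the standard normal distribution function. This is convex in $U$, and $\E U=n$. Hence
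\begin{equation}\label{eq:W}
\E W\ge qN,\qquad q=\Phi(-a\sqrt n/\sigma)>0.
\end{equation}
Since $W\le N$, it follows that $\P(W\ge qN/2)\ge q/2$.

Choose $a=\sigma/\sqrt n$ and $N=\lfloor n^{\gamma/(1+\gamma)}\rfloor\ge\frac12n^{\gamma/(1+\gamma)}$. Then $q>1/7$ and $\|\zeta\|_\HH^2\le a^2N^{1+1/\gamma}/c_\lambda\le\sigma^2/c_\lambda$, so
\[
C_1\Psi(\|\zeta\|_\HH,1)\le4C_1(\|\zeta\|_\HH+\sigma)^2n^{-\frac1{1+\gamma}}\le\frac{\sigma^2}{28}\,n^{-\frac1{1+\gamma}}\le\frac{a^2qN}2 .
\]
The first claim follows, because the maximum over $b$ is at least the average.

For the second, choose $N=1$ and $a=r\sqrt{\lambda_1}$, so that $\|\zeta\|_\HH=r$. By \eqref{eq:W}, $\|T-\zeta\|^2\ge\lambda_1r^2$ with probability at least $q$. If $r\ge\sigma/\sqrt n$, then $C_1\Psi(r,1)\le16C_1r^2\le\lambda_1r^2$. \qed

\subsubsection{Upper bound result: Theorem~\ref{thm:upper}}

Put $w_\nu=\lambda_\nu/(\lambda_\nu+\lambda)$ and $\|g\|_\lambda^2=\|g\|^2+\lambda\|g\|_\HH^2=\sum_\nu g_\nu^2/w_\nu$. We treat the noise as one more coordinate, with index $0$ and weight $\lambda_0=\sigma^2/r^2$. For $j,\nu\ge1$ define
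\[
Z_{j\nu}=\frac1n\sum_{i=1}^n\phi_j(X_i)\phi_\nu(X_i)-\mathbf 1_{\{j=\nu\}},\qquad
Z_{0\nu}=\frac1{n\sigma}\sum_{i=1}^n\varepsilon_i\phi_\nu(X_i),
\]
and let
\[
S=\Big(\sum_{j\ge0}\sum_{\nu\ge1}\lambda_jw_\nu Z_{j\nu}^2\Big)^{1/2}.
\]

\paragraph{Step 1: A deterministic bound.}
Let $g=\widehat\zeta_{n\lambda}-\zeta$ and $Q=\frac1n\sum_ig(X_i)^2+\lambda\|g\|_\HH^2$. The series below converge absolutely, since $\sum_\nu|g_\nu|\le\sqrt\tau\|g\|_\HH$. The objective in \eqref{eq:krr} has zero derivative at $\widehat\zeta_{n\lambda}$ in the direction $g$. This fact and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Q}
Q=\sigma\sum_{\nu\ge1}g_\nu Z_{0\nu}-\lambda\langle\zeta,g\rangle_\HH\le r(S+\sqrt\lambda)\|g\|_\lambda .
\end{equation}
By Cauchy--Schwarz again, and then $\lambda\|g\|_\HH^2\le Q$,
\[
\|g\|_\lambda^2=Q-\sum_{j,\nu\ge1}g_jg_\nu Z_{j\nu}
\le Q+S\|g\|_\HH\|g\|_\lambda
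\le Q+\frac{S^2}{2\lambda}Q+\frac12\|g\|_\lambda^2 .
\]
So $\|g\|_\lambda^2\le(2+S^2/\lambda)Q$. With \eqref{eq:Q}, we obtain on every sample
\begin{equation}\label{eq:det}
\|g\|\le\|g\|_\lambda\le r\,(2+S^2/\lambda)(S+\sqrt\lambda).
\end{equation}

\paragraph{Step 2: A stochastic bound.}
Every $Z_{j\nu}$ satisfies $\E e^{tZ_{j\nu}}\le e^{t^2c_\phi^4/(2n)}$ for real $t$. For $j\ge1$ this follows from independence and Hoeffding's lemma \cite{Hoe}, which states that $\E e^{t(U-\E U)}\le e^{t^2c^2/2}$ when $|U|\le c$. For $j=0$, the variable is, given the design, centered normal with variance at most $c_\phi^2/n\le c_\phi^4/n$. By Lemma~\ref{lem:key}, with probability at least $1-\sqrt2e^{-\alpha^2}$,
\begin{equation}\label{eq:S}
S^2\le\frac{4c_\phi^4\alpha^2}{n}\Big(\tau+\frac{\sigma^2}{r^2}\Big)\sum_{\nu\ge1}w_\nu .
\end{equation}
Moreover,
\begin{equation}\label{eq:w}
\sum_{\nu\ge1}w_\nu\le\int_0^\infty\min\Big\{1,\frac{C_\lambda t^{-1/\gamma}}\lambda\Big\}dt
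=\frac{(C_\lambda/\lambda)^\gamma}{1-\gamma}
\le\Big(1+\frac\tau{c_\lambda}\Big)\Big(\frac{C_\lambda}\lambda\Big)^\gamma,
\end{equation}
because $\tau/c_\lambda\ge\int_1^\infty t^{-1/\gamma}dt=\gamma/(1-\gamma)$.

\paragraph{Step 3: Putting it together.}
We may assume $\alpha\ge1$, as otherwise $1-8e^{-\alpha^2}<0$. Write $B$ for the square bracket in \eqref{eq:lambda}. Since $16m/(4m-d)\in(4,8)$,
\[
4C_\lambda^\gamma B^2\le n\lambda^{1+\gamma}\le8C_\lambda^\gamma B^2,
\qquad
\alpha\max\{A,\sigma/r\}\le B\le\alpha(A+3c_\phi)(1+\sigma/r).
\]
The two lower estimates and \eqref{eq:w} turn \eqref{eq:S} into $S^2\le L\lambda$. As $L\ge1$, \eqref{eq:det} then gives $\|g\|^2\le36L^3\lambda r^2$. The two upper estimates give $\lambda r^2\le8(1+C_\lambda)(A+3c_\phi)^2\rho(r,\alpha)$. Hence $\|g\|^2\le C_2\rho(r,\alpha)$. \qed

\subsubsection{The optimal calibration result: Theorem~\ref{thm:cal}}\label{pf:cal}

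The zero estimator shows that $M_n(r)\le\lambda_1r^2$. Fix $0\le r<s$. Let $h=(s-r)\sqrt{\lambda_1}\,\phi_1$, so that $\|h\|_\HH=s-r$. Put $D=s\sqrt{\lambda_1}$, and choose an integer $k$ with $k\|h\|\ge4D$.

The $\HH$-ball of radius $s$ lies in the $L_2(\Pi)$-ball of radius $D$, and projecting an estimator onto the latter does not increase its loss. In computing $M_n(s)$ we may thus restrict to estimators with $\|T\|\le D$. Take such a $T$, with maximal risk $R$ over $\|f\|_\HH\le s$. Writing $\vec X,\vec Y$ for the data vectors, define
\[
T'(\vec X,\vec Y)=T(\vec X,\vec Y+h(\vec X))-h,\qquad G=\|T-T'\|.
\]
Let $\|f\|_\HH\le r$. The risk of $T'$ at $f$ equals that of $T$ at $f+h$, so it is at most $R$. By the parallelogram law,
\begin{equation}\label{eq:par}
\E_f\big\|\tfrac12(T+T')-f\big\|^2\le R-\tfrac14\E_fG^2 .
\end{equation}

It remains to bound $\E_fG^2$ below, uniformly in $T$ and $f$. The telescoping sum
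\[
\sum_{j=0}^{k-1}(T-T')(\vec X,\vec Y+jh(\vec X))=T(\vec X,\vec Y)-T(\vec X,\vec Y+kh(\vec X))+kh
\]
has norm at least $k\|h\|-2D\ge k\|h\|/2$. Applying the triangle inequality and $\E_f$, we find $j<k$ with $\E_{f+jh}G\ge\|h\|/2$. The Gaussian likelihood ratio $\Lambda=d\P_{f+jh}/d\P_f$ satisfies
\[
\E_f\Lambda^2=\E\exp\Big\{\frac{j^2}{\sigma^2}\sum_{i=1}^nh(X_i)^2\Big\}\le V:=\exp\{nk^2c_\phi^2\|h\|^2/\sigma^2\}.
\]
Therefore $\|h\|^2/4\le(\E_f\Lambda G)^2\le V\,\E_fG^2$. Inserting this in \eqref{eq:par} and taking the infimum over $T$ yields
\[
M_n(r)\le M_n(s)-\frac{\|h\|^2}{16V}<M_n(s).
\]
The statement about $\opt$ now follows from \eqref{eq:def}. \qed

\medskip
To see that spheres give the same $M_n$, let $\|f\|_\HH\le r$ and choose $t_\nu\in[0,2r]$ with $\|f+t_\nu\sqrt{\lambda_\nu}\phi_\nu\|_\HH=r$. These functions tend to $f$ uniformly, so the laws of the data converge in total variation. A bounded estimator therefore has the same maximal risk on the sphere as on the ball. By projection, bounded estimators suffice for both.

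\subsection{Key lemma}\label{pf:key}

\begin{lemma}\label{lem:key}
Let $v>0$, and let $(Z_k)$ be a countable family of real random variables, with arbitrary dependence, such that $\E e^{tZ_k}\le e^{vt^2/2}$ for all real $t$. If $a_k\ge0$ and $0<\sum_ka_k<\infty$, then
\[
\P\Big\{\sum_ka_kZ_k^2>4v\alpha^2\sum_ka_k\Big\}\le\sqrt2e^{-\alpha^2}.
\]
\end{lemma}

\begin{proof}
Normalize so that $\sum_ka_k=1$. With $\xi$ an independent standard normal variable,
\[
\E e^{Z_k^2/(4v)}=\E e^{\xi Z_k/\sqrt{2v}}\le\E e^{\xi^2/4}=\sqrt2 .
\]
By convexity, $\E\exp\{\sum_ka_kZ_k^2/(4v)\}\le\sum_ka_k\E e^{Z_k^2/(4v)}\le\sqrt2$. Apply Markov's inequality.
\end{proof}

\subsection{An example}\label{pf:ex}

Let $\Pi$ be uniform, $\lambda_\nu=\nu^{-1/\gamma}$ and $\phi_\nu(x)=\sqrt2\cos(\pi\nu x_1)$. Write $u_i$ for the first coordinate of $X_i$.

This example shows that Step~2 must average over coordinates. By Dirichlet's simultaneous approximation theorem, $\sup_\nu Z_{\nu\nu}=\sup_\nu n^{-1}\sum_i\cos(2\pi\nu u_i)=1$ on every sample. The bound of order $n^{-1/2}$ on $\sup_{j,\nu}|Z_{j\nu}|$ invoked in the supplement of \cite{DC} is therefore not available.

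It also shows that $C_2$ cannot depend on $c_\lambda,C_\lambda,c_\phi$ alone. Take $\zeta=\phi_1$, $\sigma=1$ and $d=2m-1$, and let $m\to\infty$ with $n$ fixed. The three constants and the law of $(u_i,Y_i)$ do not change, while $\tau\to\infty$. Summation by parts gives $|\sum_\nu\lambda_\nu\cos\nu t|\le1/|\sin(t/2)|$. So the matrix $\Sigma=(K(X_i,X_j))$ equals $\tau I+O(1)$ almost surely, and $c=(\Sigma+n\lambda I)^{-1}\vec Y\to0$ uniformly in $\lambda>0$. Now $\widehat\zeta_{n\lambda}=\sum_ic_iK(X_i,\cdot)$ and $\|K(X_i,\cdot)\|^2\le2\sum_\nu\nu^{-2}$, so $\|\widehat\zeta_{n\lambda}-\zeta\|^2\to1$. On the other hand $\Psi(1,2)\to9/\sqrt n$, which is arbitrarily small for large $n$.

\end{document}
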